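# Procrastinating with a Model: Near-Tight Bounds for Algorithm Configuration with Smooth Expected Runtimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Procrastination and its successors obtain their guarantees by testing enumerated or randomly sampled configurations. One might hope to do better with a model of how expected runtime depends on the parameters, as in Bayesian optimization. We study how much better, assuming that all expected runtimes lie within a bounded factor of the optimum, OPT. We first show that if the maximum captime κ̄ is large, then for every such model, and every prior, choosing configurations adaptively is essentially no better than fixing a list in advance, in the worst case over runtime distributions. We then consider expected runtimes that are polynomial, or smooth of order greater than two, in a fixed number of parameters. For small ε and δ and all κ̄ ≥ OPT/δ, we determine up to logarithmic factors the worst-case solver time needed to find an (ε, δ)-optimal configuration. This time does not depend on κ̄ until κ̄ reaches OPT/(εδ). It then grows as a fractional power of κ̄ until it meets the cost of grid search.

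## 1 Introduction

An algorithm configuration procedure looks for parameter settings that make a solver fast on a distribution of inputs. It must decide which configurations to test, and how long to test each one.

The second question has a near-optimal worst-case answer. Structured Procrastination (Kleinberg et al., 2017) and Structured Procrastination with Confidence (SPC; Kleinberg et al., 2019) find an (ε, δ)-optimal configuration among $n$ candidates, with high probability, in time $\tilde O(\mathrm{OPT}\cdot n/(\varepsilon^2\delta))$. Such a configuration is within a factor $1+\varepsilon$ of optimal once it may time out on a δ fraction of inputs. For the first question, both procedures rely on random sampling when the space is large. Lucier (2019) lists combining them with Bayesian optimization as a direction for future work.

This paper shows how far that combination can go when the quantity being modeled is expected runtime. There is a basic conflict. Procrastination saves time by capping runs, and capped runs give only lower bounds on expected runtime. Interpolating with a model requires bounds on both sides, and an upper bound can be obtained only by ruling out rare runs as long as the maximum captime κ̄.

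### 1.1 Grid Search and Smooth Optimization

Suppose that expected runtime is a function of $D$ parameters with smoothness of order $s>2$. Write $s=\infty$ for polynomials of a fixed degree at least two, and put $H=\bar\kappa/\mathrm{OPT}$. Known methods give two upper bounds, which we state in units of OPT.

First, a grid of spacing about $\sqrt\varepsilon$ contains a near-optimal configuration. Running SPC on it takes time $\tilde O(\varepsilon^{-2-D/2}\delta^{-1})$. This uses only two derivatives.

Second, noisy optimization of an $s$-smooth function takes $\tilde O(\varepsilon^{-2-D/s})$ observations at unit noise level (see Wang et al., 2018). Runs capped only at κ̄ can have variance of order $H$, so this approach takes time $\tilde O(H\varepsilon^{-2-D/s})$.

The ideal combination would take time $\varepsilon^{-2-D/s}\delta^{-1}$, with at most a logarithmic dependence on κ̄.

### 1.2 Our Contributions

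We show that the ideal combination is impossible in general, and identify what is possible. Fix $D$, $s$, and a bound on the function and its derivatives relative to OPT. For small ε and $\delta\le 1/8$, Theorems 3.5 and 4.3 give the following worst-case solver times, up to logarithmic factors.

| Captime ratio $H$ | Solver time / OPT |
|---|---|
| $\delta^{-1}\le H\le(\varepsilon\delta)^{-1}$ | $\varepsilon^{-2-D/s}\,\delta^{-1}$ |
| $(\varepsilon\delta)^{-1}\le H\le\varepsilon^{-2-D/2}\delta^{-1}$ | $\varepsilon^{-2-D/s}\,\delta^{-1}\,(\varepsilon\delta H)^{\frac{D}{D+2}\left(1-\frac2s\right)}$ |
| $H\ge\varepsilon^{-2-D/2}\delta^{-1}$ | $\varepsilon^{-2-D/2}\,\delta^{-1}$ |

For example, take quadratic expected runtimes with $D=2$ and $H=\varepsilon^{-2}\delta^{-1}$. The two known bounds are $\varepsilon^{-3}\delta^{-1}$ and $\varepsilon^{-4}\delta^{-1}$, and the true order is $\varepsilon^{-5/2}\delta^{-1}$.

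In the last row, SPC on a grid is near-optimal even if expected runtime is known to be a convex quadratic and only the location of its minimum is unknown. This reflects a general fact. For any bounded model and any prior, a procedure whose budget is small relative to κ̄ can be made to do essentially no better than a fixed list of candidates (Theorem 3.3).

The upper bound rests on two observations. A configuration either meets the target already once capped, or has little mass in its tail relative to its optimality gap. Hence the noise from long runs shrinks near the optimum. Also, once the search is confined to a region where the gap is small, a short list of candidates suffices, however irregular the region is. We prove this with the Yomdin–Gromov parametrization lemma.

### 1.3 Other Related Work

LeapsAndBounds, CapsAndRuns and ImpatientCapsAndRuns (Weisz et al., 2018, 2019, 2020) sharpen the guarantees for unstructured sets of configurations. The closest lower bound is that of Kleinberg et al. (2017), which is also unstructured. Our construction combines their two-point runtime distributions with the familiar example of a rare, very long run (see Lucier, 2019). What we add is the use of such runs to make uninformative observations consistent with an arbitrary model.

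Smooth optimization with uncensored observations is well understood (Scarlett et al., 2017; Wang et al., 2018; Liu et al., 2021; Paquier et al., 2026). From that literature we take hidden bumps, local polynomial fits and phased elimination. Our interpolation points are the barycentric spanners of Awerbuch and Kleinberg (2008). Lumbreras and Tomamichel (2024) study linear bandits whose noise is assumed to vanish near the optimum; here a related property follows from the objective.

The maximin volume in Corollary 3.4 comes from Hanneke and Yang (2023) and Hanneke and Wang (2024). The latter show that in ordinary bandits adaptivity can improve the dependence on this volume exponentially. With capped runs and a large κ̄, we show that it cannot.

## 2 Model

We use the setting of Kleinberg et al. (2019). There is a countable set $N$ of configurations and a distribution Γ over inputs. Configuration $x$ takes time $R(x,j)\in[\kappa_0,\bar\kappa]$ on input $j$, where runtimes are truncated at the maximum captime κ̄. Write
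$$R(x)=\mathbb E_j R(x,j),\qquad R_\theta(x)=\mathbb E_j\min\{R(x,j),\theta\},\qquad \mathrm{OPT}=\inf_xR(x).$$

**Definition 2.1.** A configuration $x$ is *(ε, δ)-optimal* if some θ satisfies $R_\theta(x)\le(1+\varepsilon)\mathrm{OPT}$ and $\Pr_j[R(x,j)>\theta]\le\delta$.

A procedure knows $N,\kappa_0,\bar\kappa,\varepsilon$ and δ. It may draw inputs, run any configuration on any drawn input, and stop, resume or repeat runs. We count only the time spent on runs. The procedure *succeeds in time $T$* if it returns an (ε, δ)-optimal configuration by that time.

The *profile* of a problem is the function $f=R(\cdot)/\mathrm{OPT}$. A *model* is a set $\mathcal F$ of functions $N\to[1,L]$, each with infimum 1, that is known to contain the profile. Nothing else is assumed about the runtimes.

**Definition 2.2.** Let $N=[0,1]^D\cap\mathbb Q^D$ and $L>1$. The model $\mathcal F_s$ consists of the restrictions to $N$ of the functions $f:[0,1]^D\to[1,L]$ that have minimum 1, have all partial derivatives of order at most $\ell$ bounded in absolute value by $L$, and satisfy the following.

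- If $2<s<\infty$, then $\ell=\lceil s\rceil-1$, and the derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $L$.
- If $s=\infty$, then $\ell\ge2$ is fixed, and $f$ is a polynomial of degree at most $\ell$.

In statements about $\mathcal F_s$, constants may depend on $D,s,\ell,L$, and $1/\infty=0$. The rate in the table is
$$\Phi(H)=\frac{u(H)^{D/2-D/s}}{\varepsilon^{2+D/s}\,\delta},\qquad u(H)=\min\Big\{\frac1\varepsilon,\ \max\big\{1,(\varepsilon\delta H)^{2/(D+2)}\big\}\Big\}.$$

## 3 Lower Bounds

Throughout this section $\delta\le1/8$, $\kappa_0\le1/2$ and $\bar\kappa\ge1/\delta$. The hard problems have $\mathrm{OPT}=1$, and the procedure may know this.

### 3.1 Description of the hard problems

Fix $w\in(\varepsilon,1/2]$ and a function $f:N\to[1,\bar\kappa]$ with infimum 1. We realize the part of $f$ below $1+w$ by ordinary runs, and the rest by runs of length κ̄. Put
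$$c(x)=\min\{f(x),1+w\},\quad p(x)=2\delta\,(2c(x)-1),\quad t(x)=\frac{f(x)-c(x)}{\bar\kappa-c(x)},\quad b=\frac12+\frac1{4\delta}.$$
In the problem $P_f$, an input consists of independent bits $Y_x\sim\mathrm{Bernoulli}(p(x))$ and $Z_x\sim\mathrm{Bernoulli}(t(x))$ for all $x\in N$. The runtime of $x$ is κ̄ if $Z_x=1$. Otherwise it is $b$ if $Y_x=1$, and $1/2$ if $Y_x=0$.

**Lemma 3.1.** *In $P_f$ we have $R(x)=f(x)$ for all $x$, and every (ε, δ)-optimal configuration lies in $G=\{x:f(x)\le1+\varepsilon\}$.*

*Proof.* Given $Z_x=0$, the mean runtime is $\frac12+\frac{p(x)}{4\delta}=c(x)$. So $R(x)=c(x)+t(x)(\bar\kappa-c(x))=f(x)$.

The runtime is at least $b$ with probability at least $p(x)\ge2\delta$. Any θ in Definition 2.1 must therefore be at least $b$, and then $R_\theta(x)\ge t(x)b+(1-t(x))c(x)\ge c(x)$. Outside $G$ this exceeds $1+\varepsilon$. ∎

We compare $P_f$ with a *flat problem*, built in the same way but with $p(x)=p_0:=2\delta(1+2w)$ and $t(x)=\tau$ for all $x$. Cut the procedure off at time $T$, and let $\hat x$ be its output, or a fixed configuration if it has not finished.

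Call a pair $(x,j)$ *opened* once a run of $x$ on $j$ has reached time $1/2$. Unopened pairs reveal nothing, and at most $2T$ pairs are opened. For $S\subseteq N$, let $n_S$ count the opened pairs with $x\in S$.

**Lemma 3.2.** *Let $I=\{x:f(x)<1+w\}$. Suppose that $t\le\tau\le1$ everywhere, and that $t=\tau$ outside a set $B$. For all $m,m'>0$, the probability of success in time $T$ on $P_f$ is at most*
$$\Pr_{\rm flat}\big[n_I>m\ \text{ or }\ n_B>m'\ \text{ or }\ \hat x\in G\big]+\sqrt{6m\delta w^2}+m'\tau.$$

*Proof.* We couple the two executions, sharing the procedure's coins and generating the bits of a pair when it is opened.

For the $Y$ bits, prepare a stack of independent bits, with mean $p_0$ in the flat problem and mean $2\delta$ in $P_f$. When a pair with configuration $x$ is opened, toss a shared coin with heads probability $(p_0-p(x))/(p_0-2\delta)$. On heads, take $Y_x$ from the stack. On tails, use a shared $\mathrm{Bernoulli}(p_0)$ bit. This gives the correct law in both problems, and uses the stack only when $x\in I$.

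The Kullback–Leibler divergence between corresponding stack entries is at most
$$\frac{(4\delta w)^2}{2\delta(1-2\delta)}\le12\delta w^2.$$
By Pinsker's inequality, the first $\lfloor m\rfloor$ entries can be coupled to agree except with probability $\sqrt{6m\delta w^2}$.

For the $Z$ bits, the $k$th opening in $B$ compares a shared uniform variable $V_k$ with τ in the flat problem, and with $t(x)$ in $P_f$. Outside $B$ the bits are shared. Except with probability $m'\tau$, we have $V_k>\tau$ for all $k\le m'$.

If neither exception occurs, and the flat execution has $n_I\le m$ and $n_B\le m'$, then the executions coincide. If also $\hat x\notin G$, the procedure fails on $P_f$ by Lemma 3.1. ∎

### 3.2 Arbitrary models

**Theorem 3.3.** *Let $\varepsilon\le1/4$, $0<\eta<1$ and $\bar\kappa\ge\max\{1/\delta,\,L,\,2LT/\eta\}$. For every procedure there is a random list Λ of at most*
$$M=2+48\,T\varepsilon^2\delta\,\eta^{-2}\ln(1/\eta)$$
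*configurations such that, for every $f:N\to[1,L]$ with infimum 1, and with $w=2\varepsilon$,*
$$\Pr[\text{success in time }T\text{ on }P_f]\le\Pr[\Lambda\text{ contains some }x\text{ with }f(x)<1+2\varepsilon]+3\eta.$$

The law of Λ does not depend on $f$. We may therefore average over any prior on $f$. Up to $3\eta$, a procedure that knows the prior succeeds no more often than the best fixed list of at most $M$ configurations contains one within a factor $1+2\varepsilon$ of optimal.

*Proof.* Apply Lemma 3.2 with $B=N$, $\tau=L/\bar\kappa$, $m'=2T$ and $m=\eta^2/(24\varepsilon^2\delta)$. This is allowed because $t(x)\le f(x)/\bar\kappa$. The event $n_B>m'$ is impossible, and both error terms are at most η.

Run the procedure on the flat problem, which does not depend on $f$. Let Λ consist of $\hat x$ and the configurations of $k=\lceil(2T/m)\ln(1/\eta)\rceil$ opened pairs, drawn uniformly with replacement if there are any. Given an execution with $n_I>m$, the list misses $I$ with probability at most $e^{-km/(2T)}\le\eta$. Since $G\subseteq I$,
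$$\Pr_{\rm flat}[n_I>m\text{ or }\hat x\in G]\le\Pr[\Lambda\cap I\ne\emptyset]+\eta.\qquad∎$$

The *maximin volume* of a model is $\gamma(\varepsilon)=\sup_\pi\inf_{f\in\mathcal F}\pi\{x:f(x)\le1+\varepsilon\}$, where π ranges over distributions on $N$.

**Corollary 3.4.** *Let $\varepsilon\le1/4$, $\bar\kappa\ge\max\{1/\delta,L\}$ and $\gamma(2\varepsilon)\le1/12$. Suppose a procedure succeeds in time $T$ with probability at least $2/3$ on every problem with $\mathrm{OPT}=1$ and profile in $\mathcal F$. Then, with an absolute implied constant,*
$$T=\Omega\Big(\min\Big\{\frac{\bar\kappa}L,\ \frac1{\gamma(2\varepsilon)\,\varepsilon^2\delta}\Big\}\Big).$$

*Proof.* If $T\le\bar\kappa/(18L)$, apply Theorem 3.3 with $\eta=1/9$. For each $f\in\mathcal F$, the list meets $\{f<1+2\varepsilon\}$ with probability at least $1/3$. Taking π to be the law of a uniform entry of Λ gives $\gamma(2\varepsilon)\ge1/(3M)$. Hence $M-2\ge1/(6\gamma(2\varepsilon))$. ∎

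Conversely, one can sample $O(1/\gamma(\varepsilon/2))$ configurations and run SPC on them with accuracy $\varepsilon/3$. So when κ̄ is large, sampling followed by SPC is optimal, up to the logarithms in SPC's guarantee and a factor of four in ε.

For instance, let $N$ be dense in the unit sphere of $\mathbb R^D$, and take the linear model $f_z(x)=2-\langle z,x\rangle$ for unit vectors $z$. The standard bound on spherical caps gives $\gamma(2\varepsilon)\le e^{-D/8}$. The time required is then exponential in $D$ or at least linear in κ̄.

### 3.3 Smooth models

**Theorem 3.5.** *For each model $\mathcal F_s$ there are constants $c_0,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $\delta\le1/8$ and $\bar\kappa\ge1/\delta$. For every procedure, there is a problem with $\mathrm{OPT}=1$ and profile in $\mathcal F_s$ on which it succeeds in time $c_0\Phi(\bar\kappa)$ with probability at most $1/2$.*

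We hide a well of depth Δ at a random location. Short runs reveal only its narrow bottom, while its wide walls show up only in the frequency of runs of length κ̄. We choose Δ to make these two ways of finding the well equally expensive.

*Proof.* If $s<\infty$, let $g(y)=1-\exp(-|y|^2/(1-|y|^2))$ for $|y|<1$, and $g(y)=1$ otherwise. If $s=\infty$, let $g(y)=|y|^2/D$ on $[-1,1]^D$. In both cases $g(0)=0$ and $0\le g\le1$, and
$$g(y)<1\ \Longrightarrow\ \|y\|_\infty^2\le D\,g(y).\tag{1}$$
In the first case this follows from $e^{-r/(1-r)}\le1-r$ for $0\le r<1$.

Let $w=400D\varepsilon$, let $\bar\Delta\le1/2$ be a small constant, and choose $\varepsilon_0$ so that $w\le\bar\Delta$. For $\Delta\in[w,\bar\Delta]$ and $z\in[0,1]^D$, define
$$h=(\Delta/\bar\Delta)^{1/s},\qquad f_z(x)=1+\Delta\, g\big((x-z)/h\big).$$
For $s<\infty$, the derivatives and Hölder constants of $f_z-1$ in Definition 2.2 are $O(\Delta h^{-s})=O(\bar\Delta)$. For $s=\infty$, we have $h=1$, and $f_z-1$ is a convex quadratic with derivatives $O(\bar\Delta)$. So $f_z\in\mathcal F_s$ once $\bar\Delta$ is small enough.

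Lemma 3.2 applies to $f_z$ with
$$B_z=\{x:\|x-z\|_\infty\le h\},\qquad\tau=\frac{\Delta-w}{\bar\kappa-1-w}\le\frac{2(\Delta-w)}{\bar\kappa}.$$
The flat problem is the same for all $z$. Draw $z$ uniformly from the cube. By (1), every fixed $x$ satisfies
$$\Pr[x\in G_z]\le\tfrac1{10},\qquad\Pr[x\in I_z]\le(2h)^D(Dw/\Delta)^{D/2},\qquad\Pr[x\in B_z]\le(2h)^D.$$

Take $m=1/(600\delta w^2)$ and $m'=1/(10\tau)$, or $m'=2T$ if $\tau=0$. Average the bound of Lemma 3.2 over $z$, and apply Markov's inequality to $n_{I_z}$ and $n_{B_z}$. For some $z$, the success probability is at most
$$\frac3{10}+2T(2h)^D\Big[600\,\delta w^2(Dw/\Delta)^{D/2}+10\tau\Big].\tag{2}$$

Now put $u=u(\bar\kappa)$ and $\Delta=\min\{wu,\bar\Delta\}$. Since $1\le u\le1/\varepsilon$, we have $\Delta\ge w$ and $\Delta=\Theta(\varepsilon u)$. If $u=1$, then $\tau=0$. If $u>1$, then $\bar\kappa\ge u^{1+D/2}/(\varepsilon\delta)$, so $\tau=O(\varepsilon^2\delta u^{-D/2})$. In either case the second term of (2) is
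$$O\big(T(\varepsilon u)^{D/s}\,\varepsilon^2\delta\,u^{-D/2}\big)=O\big(T/\Phi(\bar\kappa)\big).$$
This is at most $1/5$ when $T=c_0\Phi(\bar\kappa)$ with $c_0$ small. ∎

## 4 A Matching Procedure

The procedure uses the model, with runs capped only at κ̄, until all surviving configurations have relative gap $O(\varepsilon u)$. It then lists candidates and tests them with short captimes. It does not need to know OPT. Let ζ be the permitted failure probability.

### 4.1 Description of the algorithm

Let $\mathcal P$ be the space of polynomials of degree at most $\ell$ in $D$ variables, and let $d=\dim\mathcal P$. We need two geometric facts, which are proved in Section 4.2.

**Lemma 4.1.** *For every nonempty compact $A\subset\mathbb R^D$ there are $r\le d$ points $x_1,\dots,x_r\in A$, called pivots, and polynomials $\lambda_1,\dots,\lambda_r\in\mathcal P$ with the following properties. On $A$ we have $|\lambda_i|\le1$ for all $i$, and $q=\sum_iq(x_i)\lambda_i$ for all $q\in\mathcal P$.*

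**Lemma 4.2.** *There is a constant $C_0=C_0(D,\ell)$ such that every nonempty compact $A\subseteq[0,1]^D$ has, for each integer $n\ge1$, a "cover" $S\subseteq[0,1]^D$ of at most $C_0n^D$ points with the following property. Suppose that $q\in\mathcal P$ satisfies $|q|\le1$ on $A$, and that $e\in C^2([0,1]^D)$ satisfies $|\partial^\beta e|\le1$ for $|\beta|\le2$. Then*
$$\min_S\,(q+e)\le\min_A\,(q+e)+C_0/n^2.$$

The polynomial $q$ is bounded only on $A$. If $A$ is a thin curved valley, the derivatives of $q$ may be huge, so an ordinary grid would not do.

**Tests.** The subroutine $\mathrm{Test}(x,\theta,m,v)$ runs $x$ on $m$ fresh inputs with captime θ, aborting if the total time reaches $mv$. It returns the time used divided by $m$. This is the minimum of $v$ and the empirical capped mean, and the cost is at most $mv$.

**Cells.** Put $\Delta_k=L2^{-k}$ and $a_k=\Delta_k/(32d)$. Divide $[0,1]^D$ into closed cubes of side $h_k$, called level-$k$ cells. Choose $h_k$ so that on each cell every $f\in\mathcal F_s$ can be written as
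$$f=q+e,\qquad q\in\mathcal P,\qquad h_k^{|\beta|}\,|\partial^\beta e|\le a_k\quad\text{for }|\beta|\le2.\tag{3}$$
For $s<\infty$, Taylor's theorem bounds $h_k^{|\beta|}|\partial^\beta e|$ by $O(h_k^s)$, so we can take $h_k^{-1}=O(\Delta_k^{-1/s})$. For $s=\infty$, take $h_k=1$ and $e=0$.

**Rounding.** For $x\in[0,1]^D$, let $x'\in N$ be close enough to $x$ that $|f(x')-f(x)|\le\varepsilon/(32dL)$ for all $f\in\mathcal F_s$.

The procedure has three stages.

**Stage 1: find a time scale.** Fix any $x_0\in N$. For $k=0,1,\dots$, set $U=2^k\kappa_0$, $\theta=2U/\delta$ and $m=\lceil24\delta^{-1}\ln(3(k+2)^2/\zeta)\rceil$. Stop as soon as $\mathrm{Test}(x_0,\theta,m,U)\le U/2$, and keep these values of $U$ and θ.

**Stage 2: localize.** Put $u=u(\bar\kappa/U)$, $K=\lfloor\log_2(1/(\varepsilon u))\rfloor$ and $J=d\sum_{k<K}h_k^{-D}$. Note that $L\varepsilon u\le\Delta_K\le2L\varepsilon u$. Start from $A_0=[0,1]^D$. For $k=0,\dots,K-1$, let
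$$m_k=\Big\lceil C_1\Big(\frac1{\delta\Delta_k^2}+\frac{\bar\kappa}{U\Delta_k}\Big)\ln\frac{6J}\zeta\Big\rceil,$$
where $C_1$ is a large constant, and do the following.

1. For each level-$k$ cell $Q$ that meets $A_k$, take the pivots $x_i$ of $A_k\cap Q$. Compute $\hat F_i=\mathrm{Test}(x_i',\bar\kappa,m_k,LU)/U$, and set $\hat F_Q=\sum_i\hat F_i\lambda_i$.
2. Let $\mu_k=\min_Q\min_{A_k\cap Q}\hat F_Q$, and set
$$A_{k+1}=\bigcup_Q\{x\in A_k\cap Q:\hat F_Q(x)\le\mu_k+\Delta_k/4\}.$$

Each $A_k$ is nonempty and compact.

**Stage 3: cover and select.** For each level-$K$ cell $Q$ that meets $A_K$, rescale $Q$ to the unit cube and take a cover of $A_K\cap Q$ with $n=\lceil L\sqrt{128C_0u}\rceil$. Let Λ consist of the rounded points of these covers, all configurations tested in Stage 2, and $x_0$. Put
$$a=\frac{\varepsilon U}{32L},\qquad m=\Big\lceil\frac{5U\theta}{a^2}\ln\frac{6|\Lambda|}\zeta\Big\rceil.$$
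Return the $x\in\Lambda$ that minimizes $\mathrm{Test}(x,\theta,m,2U)$.

### 4.2 Justification of the pivots and covers

*Proof of Lemma 4.1.* Choose $q_1,\dots,q_r\in\mathcal P$ whose restrictions to $A$ form a basis of the restrictions of $\mathcal P$. Put $v(x)=(q_1(x),\dots,q_r(x))$. Choose $x_1,\dots,x_r\in A$ to maximize $|\det(v(x_1),\dots,v(x_r))|$. The maximum is positive by linear independence.

Define $\lambda_i\in\mathcal P$ by $v(x)=\sum_i\lambda_i(x)v(x_i)$. Cramer's rule and maximality give $|\lambda_i|\le1$ on $A$. The interpolation identity holds for each basis polynomial, and so holds on $A$ for all of $\mathcal P$. ∎

We use the Yomdin–Gromov lemma in the following form (Gromov, 1987, §3.3; see Binyamini and Novikov, 2019, §1.1.1).

> Let $X\subseteq[-1,1]^k$ be nonempty, of dimension at most $D$, and defined by at most $k'$ polynomial equations and inequalities of degree at most $\ell$. There is a constant $C=C(k,k',D,\ell)$ such that $X$ is covered by the images of at most $C$ twice continuously differentiable maps $\phi:(0,1)^D\to X$, whose first and second partial derivatives are bounded by $C$.

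*Proof of Lemma 4.2.* We lift $A$ to coordinates in which $q$ has bounded coefficients. Take the pivots of $A$ and the polynomials $\lambda_i$. Let $X$ be the set of $(x,y)\in[0,1]^D\times[-1,1]^r$ such that $y_i=\lambda_i(x)$ for all $i$, and such that every polynomial of $\mathcal P$ that vanishes on $A$ also vanishes at $x$.

The last condition amounts to at most $d$ equations. So $X$ is compact, has dimension at most $D$, and has a description whose size depends only on $D$ and $\ell$. Every point of $A$ lifts to $X$. Since $q-\sum_iq(x_i)\lambda_i$ vanishes on $A$, on $X$ we have
$$q(x)+e(x)=\Psi(x,y):=\sum_iq(x_i)y_i+e(x).$$
The first and second partial derivatives of Ψ are bounded by 1.

Take the maps φ of the Yomdin–Gromov lemma for $X$. They are Lipschitz, so they extend to maps $[0,1]^D\to X$. Let $S$ consist of the $x$-components of $\phi(\xi)$, over all φ and all $\xi\in\{0,\frac1n,\dots,1\}^D$. This set has $O(n^D)$ points and does not depend on $q$ or $e$.

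Choose a map φ whose image contains the lift of a minimizer of $q+e$ on $A$, and put $\psi=\Psi\circ\phi$. By the chain rule, $\nabla\psi$ is $O(1)$-Lipschitz, and so extends to the closed cube. Let $\xi^*$ minimize ψ on the closed cube, and let ξ be a nearest grid point.

In each coordinate $i$, either $\xi^*_i\in\{0,1\}$, in which case $\xi_i=\xi_i^*$, or $\partial_i\psi(\xi^*)=0$. The first-order term $\langle\nabla\psi(\xi^*),\xi-\xi^*\rangle$ therefore vanishes, and
$$\psi(\xi)\le\psi(\xi^*)+O(n^{-2})\le\min_A\,(q+e)+O(n^{-2}).\qquad∎$$

### 4.3 Running time analysis

**Theorem 4.3.** *Let $\varepsilon,\delta,\zeta\in(0,1/2]$, and suppose the profile lies in $\mathcal F_s$. With probability at least $1-\zeta$, the procedure returns an (ε, δ)-optimal configuration using solver time*
$$O\Big(\mathrm{OPT}\cdot\Phi\Big(\frac{\bar\kappa}{\mathrm{OPT}}\Big)\log\frac1\varepsilon\,\log\frac1{\varepsilon\zeta}\ +\ \frac{\mathrm{OPT}}\delta\log\log\frac{4\,\mathrm{OPT}}{\kappa_0}\Big).$$

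We begin with the first and last stages.

**Lemma 4.4.** *With probability at least $1-\zeta/3$, Stage 1 ends with $R_\theta(x_0)\le U\le8L\cdot\mathrm{OPT}$.*

*Proof.* Capped runtimes lie in $[0,2U/\delta]$, so the multiplicative Chernoff bounds apply. A round with $R_\theta(x_0)>U$ stops with probability at most $e^{-m\delta/16}$. A round with $R_\theta(x_0)\le U/4$ fails to stop with probability at most $e^{-m\delta/24}$. Over all rounds, these errors have probability at most $\sum_k\zeta/(3(k+2)^2)\le\zeta/3$. Without them, the stage stops no later than the first $U\ge4R(x_0)$, which is at most $8L\cdot\mathrm{OPT}$. ∎

From now on, condition on an outcome of Stage 1 as in Lemma 4.4. Call $x$ *good* if $R_\theta(x)\le(1+\varepsilon/2)\mathrm{OPT}$.

**Lemma 4.5.** *If Λ contains a good configuration, then with probability at least $1-\zeta/3$ the output is (ε, δ)-optimal.*

*Proof.* We claim that the test of each $x\in\Lambda$ is within $a$ of $\min\{R_\theta(x),2U\}$, except with probability $\zeta/(3|\Lambda|)$. Write $\nu=R_\theta(x)$. A capped runtime has second moment at most $\theta\nu$.

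If $\nu\le2U$, Bernstein's inequality bounds the error probability by $2e^{-ma^2/(5U\theta)}$. If $\nu>2U$, only underestimation is possible. The lower-tail inequality for nonnegative variables bounds its probability by
$$e^{-m(\nu-2U+a)^2/(2\theta\nu)}\le e^{-ma^2/(4U\theta)}.$$
This proves the claim.

When all tests are accurate, the output $\hat x$ satisfies $\min\{R_\theta(\hat x),2U\}\le\min_\Lambda R_\theta+2a$. Since $x_0\in\Lambda$, the right side is less than $2U$. So $R_\theta(\hat x)<2U$, and Markov's inequality gives $\Pr_j[R(\hat x,j)>\theta]\le2U/\theta=\delta$. Since $2a\le\varepsilon\,\mathrm{OPT}/2$ and Λ contains a good configuration, also $R_\theta(\hat x)\le(1+\varepsilon)\mathrm{OPT}$. ∎

The next lemma is the reason for keeping the configurations of Stage 2 on the list. One that is too noisy to estimate must be good.

**Lemma 4.6.** *If $R_\theta(x)\ge\mathrm{OPT}$, then $\mathbb E_jR(x,j)^2\le\theta R(x)+\bar\kappa\,(R(x)-\mathrm{OPT})$.*

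*Proof.* For $X=R(x,j)$ we have $X^2\le\theta X+\bar\kappa(X-\theta)_+$, and $\mathbb E(X-\theta)_+=R(x)-R_\theta(x)$. ∎

**Lemma 4.7.** *With probability at least $1-\zeta/3$, the list Λ contains a good configuration.*

*Proof.* If $U<\mathrm{OPT}$, then $x_0$ is good. Otherwise let $f\in\mathcal F_s$ be the profile, viewed on the whole cube, and put $F=(\mathrm{OPT}/U)f$. Then $F$ also satisfies (3) and the rounding bound. Its minimum $F^*$ lies in $[1/(8L),1]$ and is attained at some point $x^*$.

Call a test of $x$ in round $k$ of Stage 2 *faulty* if $R_\theta(x)\ge\mathrm{OPT}$ and $F(x)\le F^*+2\Delta_k$, but the estimate differs from $F(x)$ by more than $a_k$. Under the first two conditions, $R(x,j)/U$ lies in $[0,\bar\kappa/U]$ and, by Lemma 4.6, has second moment at most
$$2L/\delta+2\Delta_k\bar\kappa/U.$$
Aborting truncates the estimate at $L\ge F(x)$, which cannot increase its error. By Bernstein's inequality, for $C_1$ large enough, each test is faulty with conditional probability at most $\zeta/(3J)$. There are at most $J$ tests, so with probability at least $1-\zeta/3$ none is faulty.

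Assume this. If some tested configuration has $R_\theta(x)<\mathrm{OPT}$, it is good and we are done. Otherwise we show by induction that
$$x^*\in A_k\qquad\text{and}\qquad F\le F^*+\Delta_k\ \text{ on }A_k.\tag{4}$$
This holds for $k=0$.

Suppose it holds for some $k<K$. Rounding changes $F$ by at most $a_k$, so each rounded pivot has $F\le F^*+2\Delta_k$ and is estimated to within $a_k$. On a cell $Q$, write $F=q+e$ as in (3). Adding the estimation, rounding and Taylor errors gives $|\hat F_i-q(x_i)|\le3a_k$. By Lemma 4.1,
$$|\hat F_Q-F|\le3da_k+a_k\le\Delta_k/8\quad\text{on }A_k\cap Q.$$
Hence $|\mu_k-F^*|\le\Delta_k/8$, and $x^*$ survives. Every survivor has $F\le\mu_k+3\Delta_k/8\le F^*+\Delta_k/2$. This proves (4).

Finally, take a level-$K$ cell $Q$ containing $x^*$, rescaled to the unit cube. By (3) and (4), the function $(F-F^*)/(2\Delta_K)$ has the form required by Lemma 4.2 for the set $A_K\cap Q$. So the cover contains a point $x$ with
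$$F(x)-F^*\le2\Delta_KC_0/n^2\le\varepsilon/(32L).$$
After rounding, $F(x')\le F^*+\varepsilon/(16L)\le(1+\varepsilon/2)F^*$. Since $R_\theta\le R$, the configuration $x'$ is good. ∎

*Proof of Theorem 4.3.* Correctness follows from Lemmas 4.4, 4.5 and 4.7. It remains to bound the time.

The budgets in Stage 1 at least double in each round, so they sum to at most twice the last one. By Lemma 4.4, this is within the stated bound.

Stage 2 is empty unless $u<1/\varepsilon$. In that case $\bar\kappa/U\le u^{1+D/2}/(\varepsilon\delta)$. Summing a geometric series, and using $\Delta_K\ge\varepsilon u$, its cost is at most
$$\sum_{k<K}d\,h_k^{-D}m_kLU=O\Big(U\Delta_K^{-D/s}\Big(\frac1{\delta\Delta_K^2}+\frac{\bar\kappa}{U\Delta_K}\Big)\log\frac1{\varepsilon\zeta}\Big)=O\Big(U\,\Phi(\bar\kappa/U)\log\frac1{\varepsilon\zeta}\Big).$$

In Stage 3, we have $|\Lambda|=O\big((\varepsilon u)^{-D/s}(u^{D/2}+\log\frac1\varepsilon)\big)$, and each test costs $O(U\varepsilon^{-2}\delta^{-1}\log\frac1{\varepsilon\zeta})$. The total is $O\big(U\,\Phi(\bar\kappa/U)\log\frac1\varepsilon\log\frac1{\varepsilon\zeta}\big)$.

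The function $\Phi(H)$ is nondecreasing, and $\Phi(H)/H$ is nonincreasing. Since $U\le8L\cdot\mathrm{OPT}$, it follows that $U\,\Phi(\bar\kappa/U)\le8L\cdot\mathrm{OPT}\cdot\Phi(\bar\kappa/\mathrm{OPT})$. ∎

**Remark 4.8 (Matérn kernels).** Let $\nu>2$ be a non-integer, such as the common choice $5/2$. Consider the profiles for which $f-1$ lies in a fixed origin-centered ball of the Matérn-ν reproducing kernel Hilbert space on the cube. That space is the Sobolev space of order $\nu+D/2$, with an equivalent norm (see Kanagawa et al., 2018). It embeds in the Hölder space of order ν, so Theorem 4.3 applies with $s=\nu$. The functions $f_z-1$ in Theorem 3.5 have Sobolev norm $O(\Delta h^{-\nu})=O(\bar\Delta)$, so the lower bound applies as well.

## 5 Conclusion

The worst-case value of a smooth model of expected runtime depends on the maximum captime. Up to $\bar\kappa=\mathrm{OPT}/(\varepsilon\delta)$, its full benefit can be combined with that of capping. Beyond this point the benefit decays polynomially, until SPC on a grid is near-optimal.

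Our results have three limits. The lower bounds concern models of expected runtime alone, so they do not exclude gains from modeling capped means or whole runtime distributions. The constants for smooth models depend on the dimension and on $L$. Finally, our procedure takes ε and δ as inputs, and we do not bound its computation between runs. Obtaining the same rate with the anytime and adaptive properties of SPC remains open.
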